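# Estimating and Selecting with One Inequality: On a Short Proof of Few-Shot Circuit Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit-AD learns a target conditional by selecting a composition of gates fitted on source data. Its guarantee bounds the excess risk by a source-estimation term plus a selection term that adapts to circuit size. We give a short, self-contained proof of the complete guarantee, in which both terms come from one elementary tail inequality. The longest step of the existing proof controls the numerator and denominator of each conditional frequency separately, using two variance estimates and two applications of Bernstein's inequality. Clearing the denominator first makes this analysis unnecessary, even when the records within a source trace are dependent. The estimator, penalty, and assumptions are unchanged, and the constant in the source term improves from 32 to 2. The simplification lies in gate estimation and in its unification with selection. The composition and selection arguments themselves are classical.

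## 1 Introduction

Operations learned in one domain can be rearranged to solve a problem in another. The learner then makes two statistical errors: it estimates each operation from finitely many source traces, and it chooses their arrangement from finitely many target examples.

The paper *Adapting, Fast and Slow* (Anonymous, 2026), cited below as AFS, bounds both errors for its procedure Circuit-AD. This is its main result, stated in AFS Theorem 4.1 and Corollary 4.2. The full form is AFS Theorem B.7, together with the explicit source rate derived in the same subsection.

The proof in AFS has three stages. It estimates each local conditional, adds the local errors along a circuit (Dasgupta, 1997), and applies complexity-penalized selection (Barron & Cover, 1991). Most of the calculation is in the first stage, because an empirical conditional probability is a ratio of dependent random counts. AFS shows that the denominator is large, shows that the centered numerator is small, and divides. Recent analyses of transition frequencies are divided in the same way (Leskelä & Dreveton, 2026; Alquier & Doukhan, 2026).

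We avoid estimating the denominator. A conditional frequency is too large when a certain sum with negative mean is nonnegative, and one exponential moment bounds the probability of that event. The same bound contains Hoeffding's inequality with its sharp constant, which is all that selection requires. Appendix B credits the earlier ideas involved. This note provides:

1. **One inequality for both domains.** A tail bound for conditional means, proved from first principles, replaces every concentration inequality in the proof of the guarantee (Section 3).
2. **The full adaptation guarantee.** Two applications of this bound and one of Jensen's inequality prove the result with smaller constants. The Circuit-TR and Neural-AD bounds follow in a few lines each (Section 4).

AFS Theorem 4.1 taken alone, with the gates already given, is an instance of the textbook Occam bound. We do not claim a shorter argument for that part. Our claim of simplicity concerns the complete result, from source traces to target risk.

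## 2 Gates, Circuits, and Risk

We work in the setting of AFS. Fix a finite vocabulary $\mathcal V$ with at least two values, a floor $0<\epsilon\le 1/|\mathcal V|$, and $0<\delta<1$. Put $B=\log(1/\epsilon)$.

The source has conditional distributions $P_1,\dots,P_d$ on $\mathcal V$, each taking at most $c$ ordered arguments from $\mathcal V$. A *gate* $\hat P_g$ is an estimate of $P_g$ with all probabilities at least $\epsilon$. Its *error* is

$$
e_g=\max_{\mathbf u}D_{\mathrm{KL}}\big(P_g(\cdot\mid\mathbf u)\,\|\,\hat P_g(\cdot\mid\mathbf u)\big).
$$

**Definition 2.1** (Circuit). A circuit $C$ with $M$ inputs and size $|C|=\ell>M$ assigns to each position $i=M+1,\dots,\ell$ an index $g_i\in\{1,\dots,d\}$ and a list $\pi_i$ of earlier positions, one for each argument of $P_{g_i}$. Its predictor is

$$
\hat\mu_C(y\mid\mathbf x)=\sum_{v_{M+1:\ell-1}}\ \prod_{i=M+1}^{\ell}\hat P_{g_i}(v_i\mid v_{\pi_i}),\qquad v_{1:M}=\mathbf x,\quad v_\ell=y. \tag{1}
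$$

Replacing each $\hat P_g$ by $P_g$ defines $\mu_C$.

The target is a distribution $P^\star$ of $(\mathbf X,Y)\in\mathcal V^M\times\mathcal V$. A circuit *represents the target* if $\mu_C(y\mid\mathbf x)=P^\star(y\mid\mathbf x)$. Risk and excess risk are

$$
\mathcal R(\mu)=\mathbb E_{P^\star}[-\log\mu(Y\mid\mathbf X)],\qquad
\mathcal E(\mu)=\mathbb E_{P^\star}\log\frac{P^\star(Y\mid\mathbf X)}{\mu(Y\mid\mathbf X)}.
$$

Their difference does not depend on $\mu$. We write $\widehat{\mathcal R}$ for the average log loss on $n$ independent target pairs. Equation (1) is an average of probabilities of the last gate, so $\hat\mu_C\ge\epsilon$ and every circuit has log loss in $[0,B]$.

Gates may be fitted by any method. The explicit source rate concerns the following estimator, which may pool several positions from each trace.

**Definition 2.2** (Empirical gate). Let records $(\mathbf A_j,Y_j)$, $j=1,\dots,s$, be divided into fixed, mutually independent blocks of at most $r$ records. Dependence within a block is arbitrary. Suppose that, for all $j,\mathbf u,y$,

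$$
\Pr(\mathbf A_j=\mathbf u)\ge\rho>0,\qquad \Pr(Y_j=y\mid\mathbf A_j=\mathbf u)=P_g(y\mid\mathbf u)\ge\epsilon .
$$

Let $\bar P_g(\cdot\mid\mathbf u)$ be the empirical distribution of the outputs with $\mathbf A_j=\mathbf u$, taken to be uniform if there are none. The *empirical gate* $\hat P_g(\cdot\mid\mathbf u)$ is its Euclidean projection onto the probability vectors with all entries at least $\epsilon$. We call $\rho$ the *coverage* and $m=s/r$ the *effective sample size*.

For example, one record from each of $N$ source traces gives $m=N$.

## 3 Gate Estimation and Transport

### 3.1 Clearing the denominator

Fix an entry $p=P_g(y\mid\mathbf u)$, and set $I_j=\mathbb 1\{\mathbf A_j=\mathbf u\}$ and $W_j=\mathbb 1\{Y_j=y\}$. When $\mathbf u$ has been observed,

$$
\frac{\sum_jI_jW_j}{\sum_jI_j}\ge p+t
\quad\Longleftrightarrow\quad
\sum_jI_j(W_j-p-t)\ge0 .
$$

The right-hand event also includes the case that $\mathbf u$ is never observed. Lemma A.1 bounds its probability by

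$$
\big(1-\rho+\rho e^{-2t^2}\big)^m. \tag{2}
$$

For $t\le1$, this is at most $e^{-\rho mt^2/2}$, which gives the source rate. For $\rho=1$, it equals $e^{-2mt^2}$, which gives the selection penalty.

### 3.2 Risk of a supplied composition

Circuit-TR is given a circuit that represents the target and predicts with its fitted version.

**Theorem 3.1** (Transport, informal). *If a circuit represents the target, the excess risk of its predictor is at most the sum of the gate errors over its positions. With high probability, an empirical gate has error $\widetilde{\mathcal O}(|\mathcal V|/(\epsilon\rho m))$.*

Lemmas A.2 and A.3 prove these assertions. Corollary A.5 includes positions whose gates must be fitted from target traces.

## 4 Adaptation from Target Pairs

When no composition is supplied, Circuit-AD returns $\hat\mu=\hat\mu_{\hat C}$, where

$$
\hat C\in\operatorname*{arg\,min}_C\big\{\widehat{\mathcal R}(\hat\mu_C)+\gamma_{|C|}\big\},\qquad
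\gamma_\ell=B\sqrt{\frac{(\ell-M)\log\big(2d(c+1)\ell^c\big)+\log(4/\delta)}{2n}} . \tag{3}
$$

The candidates are all circuits, or any fixed subfamily, and we assume there is at least one. A minimizer exists because losses are nonnegative, there are finitely many circuits of each size, and $\gamma_\ell\to\infty$. Put

$$
\gamma_\circ=B\sqrt{\frac{\log(4/\delta)}{2n}},
$$

so that $\gamma_\circ\le\gamma_\ell$ for every size $\ell$.

**Theorem 4.1** (Adaptation, informal). *With high probability, $\mathcal E(\hat\mu)\le\mathcal E(\hat\mu_C)+\gamma_{|C|}+\gamma_\circ$ for all candidates $C$. If a candidate of size $L$ represents the target and uses empirical gates, then*

$$
\mathcal E(\hat\mu)\le\widetilde{\mathcal O}\left(\frac{(L-M)|\mathcal V|}{\epsilon\rho m}\right)+\gamma_L+\gamma_\circ .
$$

Theorem A.4 is the full statement. The table compares its proof with that of AFS.

| Stage | AFS | This note |
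|---|---|---|
| Conditional frequencies | Two block-variance bounds, two applications of Bernstein's inequality, a lower bound on the count, and an estimate of the quotient | Bound (2) |
| Composition | Log-sum inequality and KL chain rule | The same comparison, in one Jensen step |
| Selection | Two-sided Hoeffding inequality | Bound (2) with $\rho=1$ |
| Concentration results quoted | Bernstein and Hoeffding | None |

## 5 Conclusions

Fitting a gate and evaluating a circuit both estimate the mean of a bounded variable. A source record is relevant to a given gate entry with probability at least $\rho$, whereas every target pair is relevant to a circuit's risk. One inequality covers both cases without bounding the number of relevant records.

**AI use statement.** This note, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

# Supplementary Material

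## A Complete statements and proofs

### A.1 The tail inequality

**Lemma A.1** (Conditional means). *Let $(I_j,W_j)\in\{0,1\}\times[0,1]$, $j=1,\dots,s$, be divided into fixed, mutually independent blocks of at most $r$ pairs, and put $m=s/r$. Suppose $\Pr(I_j=1)\ge\rho>0$ and $\mathbb E[W_j\mid I_j=1]=p$ for every $j$. Then, for $t>0$ and either choice of sign,*

$$
\Pr\Big(\pm\sum_jI_j(W_j-p)\ge t\sum_jI_j\Big)\le\theta^m,\qquad \theta=1-\rho+\rho e^{-2t^2}.
$$

*Proof.* Replacing $W_j$ by $1-W_j$ exchanges the signs, so take the plus sign. The function $\psi(\lambda)=\log\mathbb E[e^{\lambda(W_j-p)}\mid I_j=1]$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $W_j\in[0,1]$ under an exponentially tilted law, hence at most $1/4$. Thus $\psi(4t)\le2t^2$, and

$$
\mathbb E\,e^{4tI_j(W_j-p-t)}\le\Pr(I_j=0)+\Pr(I_j=1)\,e^{-2t^2}\le\theta .
$$

So $U_j=\theta^{-1}e^{4tI_j(W_j-p-t)}$ has mean at most one. Pad the $U_j$ of each block with ones to obtain $r$ entries. Their geometric mean is at most their arithmetic mean, and therefore has expectation at most one. Independence of the blocks gives $\mathbb E\prod_jU_j^{1/r}\le1$. On the event in the statement, $\prod_jU_j^{1/r}\ge\theta^{-m}$. Markov's inequality completes the proof. □

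### A.2 Gate error and composition

**Lemma A.2** (Gate error). *For $0<\beta<1$, an empirical gate satisfies, with probability at least $1-\beta$,*

$$
e_g\le\min\left\{B,\ \frac{2|\mathcal V|h}{\epsilon\rho m}\right\},\qquad h=\log\frac{2|\mathcal V|^{c+1}}{\beta}.
$$

*Proof.* The floor gives $e_g\le B$. Put $t=\sqrt{2h/(\rho m)}$. We claim that, with probability at least $1-\beta$, every entry of $\bar P_g$ is within $t$ of the corresponding entry of $P_g$.

This is automatic if $t\ge1$. Otherwise $1-e^{-2t^2}\ge t^2/2$, by concavity in $t^2\in[0,1]$, so $\theta^m\le e^{-\rho mt^2/2}=e^{-h}$. Apply Lemma A.1 to $I_j=\mathbb 1\{\mathbf A_j=\mathbf u\}$ and $W_j=\mathbb 1\{Y_j=y\}$, for every $\mathbf u,y$ and both signs. Outside an event of probability at most $2|\mathcal V|^{c+1}e^{-h}=\beta$,

$$
\Big|\sum_jI_j\big(W_j-P_g(y\mid\mathbf u)\big)\Big|<t\sum_jI_j\qquad\text{for all }\mathbf u,y.
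$$

The strict inequality forces $\sum_jI_j>0$, and dividing proves the claim.

Fix $\mathbf u$, and let $p,\bar p,\hat p$ be the true, empirical, and projected probability vectors. Projection onto a closed convex set containing $p$ does not increase the distance to $p$. Using $\log z\le z-1$, we obtain

$$
D_{\mathrm{KL}}(p\,\|\,\hat p)\le\sum_y\frac{(p_y-\hat p_y)^2}{\hat p_y}\le\frac{\|p-\bar p\|_2^2}{\epsilon}\le\frac{|\mathcal V|t^2}{\epsilon}. \qquad\square
$$

**Lemma A.3** (Composition). *If $C$ represents the target, then $\mathcal E(\hat\mu_C)\le\sum_{i=M+1}^{|C|}e_{g_i}$ for every value of the gates.*

*Proof.* Draw $\mathbf X$ from the target and run $C$ with the true conditionals. This produces values $V_i$ and an output $Y$ with $(\mathbf X,Y)\sim P^\star$. Let

$$
\Lambda=\prod_{i>M}\frac{\hat P_{g_i}(V_i\mid V_{\pi_i})}{P_{g_i}(V_i\mid V_{\pi_i})}.
$$

When we sum over the runs of positive probability with given inputs and output, the true conditionals cancel. By (1), this gives $\mathbb E[\Lambda\mid\mathbf X,Y]\le\hat\mu_C(Y\mid\mathbf X)/P^\star(Y\mid\mathbf X)$. Jensen's inequality now yields

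$$
\mathcal E(\hat\mu_C)\le\mathbb E[-\log\Lambda]
=\sum_{i>M}\mathbb E\,D_{\mathrm{KL}}\big(P_{g_i}(\cdot\mid V_{\pi_i})\,\|\,\hat P_{g_i}(\cdot\mid V_{\pi_i})\big)
\le\sum_{i>M}e_{g_i}. \qquad\square
$$

### A.3 Selection and proof of Theorem 4.1

**Theorem A.4** (Circuit-AD). *Let the gates be independent of the $n\ge1$ target pairs, and let $\hat\mu$ be selected by (3), with ties broken arbitrarily.*

*(i) Conditionally on the gates, with probability at least $1-\delta/2$,*

$$
\mathcal E(\hat\mu)\le\mathcal E(\hat\mu_C)+\gamma_{|C|}+\gamma_\circ\qquad\text{for all candidates }C.
$$

*(ii) Let a fixed candidate $C_*$ of size $L$ represent the target. Suppose that, with probability at least $1-\delta/2$, all gates used by $C_*$ have error at most $a$. Then, with probability at least $1-\delta$,*

$$
\mathcal E(\hat\mu)\le(L-M)a+\gamma_L+\gamma_\circ .
$$

*(iii) If the gates used by $C_*$ are empirical, with coverage at least $\rho$ and effective sample size at least $m$, then the error hypothesis in (ii) holds with*

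$$
a=\min\left\{B,\ \frac{2|\mathcal V|\log(4d|\mathcal V|^{c+1}/\delta)}{\epsilon\rho m}\right\}.
$$

*Proof.* (i) Fix the gates, and abbreviate $R_C=\mathcal R(\hat\mu_C)$ and $\widehat R_C=\widehat{\mathcal R}(\hat\mu_C)$. Let $C_\circ$ minimize $R_C+\gamma_{|C|}$. It exists for the same reason as $\hat C$, and it does not depend on the target pairs.

Apply Lemma A.1 with $I_j=1$, $\rho=r=1$, and $W_j$ equal to a circuit's loss on the $j$th pair divided by $B$. For $|C|=\ell$, it gives

$$
\Pr\big(R_C\ge\widehat R_C+\gamma_\ell\big)\le\frac{\delta/4}{[2d(c+1)\ell^c]^{\ell-M}},
\qquad
\Pr\big(\widehat R_{C_\circ}\ge R_{C_\circ}+\gamma_\circ\big)\le\frac\delta4 . \tag{4}
$$

Each of the $\ell-M$ non-input positions has at most $d(c+1)\ell^c$ choices of gate and argument list. The probabilities in (4) therefore sum to at most $\frac\delta4\sum_{k\ge1}2^{-k}+\frac\delta4=\frac\delta2$. When none of these events occurs, every candidate $C$ satisfies

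$$
R_{\hat C}\le\widehat R_{\hat C}+\gamma_{|\hat C|}
\le\widehat R_{C_\circ}+\gamma_{|C_\circ|}
\le R_{C_\circ}+\gamma_{|C_\circ|}+\gamma_\circ
\le R_C+\gamma_{|C|}+\gamma_\circ . \tag{5}
$$

Since $\mathcal R-\mathcal E$ is constant, (i) follows.

(ii) Take $C=C_*$ in (i), apply Lemma A.3, and add the two failure probabilities.

(iii) Apply Lemma A.2 with $\beta=\delta/(2d)$ to each of the at most $d$ distinct gates used by $C_*$, and take a union bound. □

Since $\gamma_\circ\le\gamma_\ell$, part (i) implies AFS Theorem 4.1 in its full form, AFS Equation (37). Part (ii) implies AFS Theorem B.7 and Corollary 4.2. Part (iii) implies the source rate of AFS Appendix B.7, whose numerator is $32|\mathcal V|\log(8d|\mathcal V|^{c+1}/\delta)$. This completes the proof of the main result.

### A.4 Consequences for Circuit-TR and Neural-AD

The same argument gives the other two theorems in the main text of AFS.

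For Circuit-TR, the target sequence has length $T^\star$ and is generated from its inputs by a known circuit of local conditionals with at most $c$ arguments. Position $i>M$ shares its conditional with $J_i\ge0$ source positions. Its empirical gate pools those $J_i$ records from each of $N$ source traces with one record from each of $n$ complete target traces. All traces are independent. Put $\mathcal I=\{i:J_i>0\}$.

**Corollary A.5** (Circuit-TR). *Suppose these records satisfy the floor and coverage conditions of Definition 2.2. Then $\mathcal E(\mu_{\mathrm{TR}})\le B$ for the fitted circuit $\mu_{\mathrm{TR}}$ and, with probability at least $1-\delta$,*

$$
\mathcal E(\mu_{\mathrm{TR}})\le\frac{2|\mathcal V|}{\epsilon\rho}\left(\frac{|\mathcal I|}{N}+\frac{T^\star-M-|\mathcal I|}{n}\right)\log\frac{2(T^\star-M)|\mathcal V|^{c+1}}{\delta}.
$$

*When all positions are matched, the term involving $n$ is dropped and $n$ may be zero.*

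*Proof.* The first bound follows from the floor. With traces as blocks, the effective sample size is $N+n/J_i\ge N$ for $i\in\mathcal I$, and $n$ otherwise. Apply Lemma A.2 at each position with $\beta=\delta/(T^\star-M)$. Then apply Lemma A.3, taking the target's local conditionals as the library. □

This implies AFS Theorem B.3. Together with Lemma A.3, it gives AFS Theorem 3.4.

Neural-AD averages circuit predictors. For a distribution $\nu$ over candidates with finite expected penalty, put $\mu_\nu=\mathbb E_{C\sim\nu}\hat\mu_C$ and $\widehat D(\nu)=\mathbb E_{C\sim\nu}\widehat R_C-\widehat{\mathcal R}(\mu_\nu)$.

**Corollary A.6** (Neural-AD). *In the setting of Theorem A.4(i), the following holds with probability at least $1-\delta/2$. Every $\nu$ and $\xi\ge0$ with*

$$
\widehat{\mathcal R}(\mu_\nu)+\mathbb E_\nu\gamma_{|C|}\le\min_C\{\widehat R_C+\gamma_{|C|}\}+\xi
$$

*satisfy*

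$$
\mathcal E(\mu_\nu)\le\min_C\{\mathcal E(\hat\mu_C)+\gamma_{|C|}\}+\gamma_\circ+\xi+\widehat D(\nu).
$$

*Proof.* When none of the events in (4) occurs, Jensen's inequality and the hypothesis give

$$
\mathcal R(\mu_\nu)\le\mathbb E_\nu R_C\le\mathbb E_\nu[\widehat R_C+\gamma_{|C|}]\le\widehat R_{\hat C}+\gamma_{|\hat C|}+\xi+\widehat D(\nu).
$$

Continue along (5). □

This implies AFS Theorem 5.1, whose full form is the oracle inequality of AFS Theorem C.5.

## B Related work

### B.1 Circuit adaptation

The model, the estimators, the penalty, and the results being reproved are due to AFS. We also retain its circuit count and the projection and chi-square comparison that ends Lemma A.2. The preprint of Jalaldoust & Bareinboim (2025) analyzes a form of Circuit-AD that receives the circuit size as an input.

### B.2 Conditional frequencies and dependent records

The closest earlier argument is AFS Lemma B.1, which has the same sampling assumptions as Lemma A.2. Leskelä & Dreveton (2026, Propositions 6.3 and 6.4) and Alquier & Doukhan (2026, Section 7.2) also treat visit counts and conditional deviations separately. Their results exploit weak dependence along long trajectories and are not implied by ours.

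Lemma A.1 combines three established devices. Rewriting a statement about a ratio as a linear inequality goes back at least to Fieller (1954). The bound on $\psi$ is Hoeffding's lemma (Hoeffding, 1963), with its usual proof by tilted variance. Handling dependence through convexity follows Hoeffding (1963, Section 5), Janson (2004), and Pelekis et al. (2015).

The order of these steps matters. Applying the Hoeffding-type bound of Janson directly to the linearized sum gives an exponent of order $\rho^2mt^2$, which is too weak for the theorem. Conditioning on $I_j$ inside each record's moment retains the order $\rho mt^2$.

With one record per block, (2) also follows by conditioning on all the $I_j$ and averaging Hoeffding's inequality over their sum. We regard that special case as folklore. This conditioning fails for pooled traces: if $V_1\to V_2\to V_3$ uses one mechanism twice, the argument of the second record is the output of the first. Lemma A.1 conditions on one record at a time and so covers this case.

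### B.3 Composition and penalized selection

Lemma A.3 is the familiar accumulation of local KL errors in a Bayesian network (Dasgupta, 1997). Its Jensen step is the variational bound on a marginal likelihood (Jordan et al., 1999).

The proof of Theorem A.4(i) is the Occam argument (Blumer et al., 1987; Shalev-Shwartz & Ben-David, 2014, Chapter 7). Using one-sided deviations so that the comparator's complexity is charged once is also known (Bartlett et al., 2002).

## C Limitations

**Extent of the simplification.** We know of no shorter proof of the complete guarantee. If gate accuracy is assumed rather than derived from source data, only Lemma A.3 and the Occam argument remain. Our proof of that conditional statement gives a sharper bound than AFS, but it is essentially the standard proof.

**Scope.** We do not reprove the further results in the AFS appendices, such as the pooling gain under a martingale assumption (AFS Lemma B.2). Like the original guarantee, Theorem A.4 gives no bound on the computation needed to solve (3).
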